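# A 7/6-Approximation in Nearly Linear Time for Steiner Trees in Quasi-Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of the Steiner tree problem consists of a graph with $n$ nodes, $m$ non-negatively weighted edges, and a set of terminals. It is *quasi-bipartite* when every edge has a terminal among its endnodes. For such instances, Rizzi obtained the ratio $\frac32$ in polynomial time from the Iterated 1-Steiner heuristic. The best published ratio is $\frac{73}{60}\approx1.2167$, and rests on the exact solution of a linear program. We improve both the ratio and the running time. We give a randomized algorithm for quasi-bipartite instances that performs $O(m\log^2n+n\log^6n)$ arithmetic operations and returns a Steiner tree of expected weight at most $1.1665<\frac76$ times the optimum. The better ratio comes from the sparsity of basic solutions of a hypergraphic relaxation. The speed comes from showing that, after a small random perturbation of the costs, every nearly optimal solution offers essentially the same advantage in expectation.

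**Key words:** Steiner tree, quasi-bipartite graph, randomized rounding, random perturbation, multiplicative weights.

## 1 Introduction

Consider a simple connected graph $G=(V,E)$ with $n$ nodes and $m$ edges, weights $w:E\to\mathbb R_+$, and a set $R\subseteq V$ of at least two *terminals*. Write $opt$ for the least weight of a *Steiner tree*, that is, of a tree in $G$ containing $R$. Throughout, $(G,R)$ is *quasi-bipartite*: no edge joins two nodes of $X:=V\setminus R$. We do not require $w$ to be a metric.

Rajagopalan and Vazirani [14] introduced this class and approximated it within $\frac32+\epsilon$. Rizzi [15] reached $\frac32$ by a bit scaling implementation of the Iterated 1-Steiner heuristic, which makes $O(n|X|\log\max_e w(e))$ minimum spanning tree computations. Robins and Zelikovsky [16] obtained $1.28$. The ratio $\frac{73}{60}$ was proved by Gröpl et al. [7] when all edges at each node of $X$ have equal weight. For arbitrary weights it is due to Byrka et al. [1], up to $\epsilon$, and to Goemans et al. [6]. The linear program behind it can be solved by $O(mn^3)$ minimum cut computations [3]. To our knowledge, no better ratio has been published. The recent bound for general graphs [10] is $1.288$.

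In this paper we obtain the expected ratio $1.1665$ in time $O(m\log^2n+n\log^6n)$. Arithmetic operations on reals, and draws of uniform random numbers, count as unit steps. Unlike the algorithm of [15], ours is randomized and is not a local search. Its hidden constants are very large.

We build on the following earlier work. Contracting the lightest edge at each node of $X$ comes from [16]. The partition relaxation is from [8], and its equivalence with the subtour form and the sparsity of its basic solutions are from [2]. Sampling, contracting and solving again is the scheme of [1]. Our potential modifies the harmonic potential of [6], and Section 3 adapts the edge removal theory of that paper. Using the sparsity of a basic solution to beat a plain averaging bound goes back at least to Füredi [4]. Section 5 follows the multiplicative weights method of Garg and Könemann [5]. The key lemma is in the spirit of the isolation lemma [12], and reads the dimension of a face from the derivative of a projection, as is done in statistics [11].

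**Notation and key lemma.** Replace each edge between two terminals by a path through a new node of $X$, giving half of the weight to each of its two edges. For $v\in X$, fix a lightest edge $v\pi(v)$, of weight $\ell_v$. The multigraph $H$ has node set $R$. For each other edge $vu$ at $v$, it has an edge $e=\pi(v)u$ of *colour* $v$, with $c(e):=w(vu)\ge\ell_v$.

A *star* of $H$, or of a contraction of $H$, is a nonempty set $T$ of edges of one colour $v$, without loops or parallel edges. Its *centre* is $\pi(v)$, and $V(T)$ is the set of its $|T|+1$ endnodes. Put
$$\ell_T:=\ell_v,\qquad s(T):=c(T)-|T|\ell_T\ge0,\qquad cost(T):=c(T)+\ell_T .$$
For a partition $P$ of the nodes and a nonempty node set $Y$, let $r_P(Y)$ be the number of blocks meeting $Y$, minus one. Write $r_P(T)$ for $r_P(V(T))$. A vector $x\ge0$ indexed by stars is *feasible* if
$$\sum_Tx_T\,r_P(T)\ge|P|-1\quad\text{for every partition }P .$$

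When $T$ is sampled at rate $x_T$ and contracted, its own share $x_T$ of the solution disappears entirely. This gives a saving proportional to $x_T^2$, which is substantial when $x$ is sparse. An approximate solution need not be sparse. The key lemma (Lemma 3) says that, once the costs are slightly perturbed at random, the saving is present all the same.

## 2 The algorithm

Stars whose union connects $H$ yield a Steiner tree of weight at most their total cost. Conversely, take an optimal Steiner tree with no leaf in $X$. If it contains $v\in X$ but not the edge $v\pi(v)$, exchange this edge for the other edge at $v$ on the cycle it closes. After these exchanges, contract the edges $v\pi(v)$. We obtain stars of distinct colours, of total cost $opt$, which form a spanning tree of $H$. Hence the minimum $c$-weight $\mu$ of a spanning tree of $H$ satisfies $\mu\le opt\le2\mu$.

Fix $\delta:=10^{-7}$. If $\mu=0$, the problem is solved. Otherwise add $\delta\mu/(2n)$ to the weight of every edge, which multiplies $opt$ by at most $1+\delta$. From now on $H$, $\mu$ and $opt$ refer to these positive weights.

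**The potential.** Let $d_1,\dots,d_5$ be as in the table below, and let $d_k:=1.06+0.56/k$ for $6\le k\le25$. This sequence is decreasing. Put $D_k:=d_1+\dots+d_k$ and
$$g_k:=D_k-kd_k,\qquad f_k:=k+1-kd_k\qquad(k\ge2),\qquad g_1:=f_1:=0.1 .$$

| $k$ | $d_k$ | $D_k$ | $g_k$ | $f_k$ | $(f_k+D_k/20)^2\le$ | $g_kd_k/5\ge$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 2 | 0.1 | 0.1 | 0.04 | 0.04 |
| 2 | 1.378 | 3.378 | 0.622 | 0.244 | 0.1705 | 0.1714 |
| 3 | 1.255 | 4.633 | 0.868 | 0.235 | 0.21777 | 0.21786 |
| 4 | 1.199 | 5.832 | 1.036 | 0.204 | 0.2457 | 0.2484 |
| 5 | 1.166 | 6.998 | 1.168 | 0.170 | 0.2703 | 0.2723 |

For a star $T$ with $k\le25$ edges, define
$$\Phi(T):=1.1\,s(T)+D_k\ell_T,\qquad q_T(z):=\bigl(0.1\,s(T)-f_k\ell_T\bigr)z+g_k\ell_Tz^2 ,$$
and let $q(x):=\sum_Tq_T(x_T)$. We also write $d_T,g_T$ for $d_k,g_k$.

Put $\alpha:=1.1664$. By the table, and since $1<d_k<\alpha$ for $k\ge6$, we have $k+1\le D_k\le\alpha(k+1)$. Therefore
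$$cost(T)\le\Phi(T)\le\alpha\,cost(T).\tag{1}$$
Moreover, $D_{25}\le6.998+21.2+0.56\ln5<29.1<25\alpha$. The $g_k$ increase with $k$, so $0.1\le g_k\le2.1$. Also $|f_k|\le1.1$. We claim that
$$q_T(z)\ge\tfrac1{20}\bigl(z\,\Phi(T)-d_T\ell_T\bigr)\quad\text{for all }z\ge0.\tag{2}$$
For the terms in $s(T)$ this is $0.1\ge1.1/20$. For the terms in $\ell_T$ we need $g_kz^2-(f_k+D_k/20)z+d_k/20\ge0$, which holds when $f_k+D_k/20\le\sqrt{g_kd_k/5}$. The table verifies this for $k\le5$. For $k\ge6$ we have $f_k=0.44-0.06k$ and $D_k/20\le0.06(k+1)$. So the left side is at most $0.5$, whereas $g_kd_k/5\ge1.23\cdot1.06/5>0.25$.

**Lists.** A *list* is a family $\mathcal F$ of stars with at most 25 edges in a contraction of $H$. It must be closed under taking nonempty subsets, and must support a feasible vector. Let $L(\mathcal F)$ be the minimum of $\Phi\cdot x$ over the feasible $x$ supported on $\mathcal F$. For $A\subseteq\mathcal F$, the list $\mathcal F/A$ arises by contracting all edges of the stars in $A$ and discarding the members that cease to be stars. We use three simple facts.

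**(F1)** *Lowering an entry $x_T>1$ to $1$ preserves feasibility.* Given $P$, merge the blocks meeting $V(T)$. The constraint of the merged partition shows that the other stars contribute at least $|P|-1-r_P(T)$ to the constraint of $P$.

**(F2)** *$L(\mathcal F/A)\le L(\mathcal F)$.* Replace each star by a maximal subset that remains a star, dropping it if there is none.

**(F3)** *Let $\mu(\mathcal F)$ be the minimum $c$-weight of a spanning tree made of single-edge members of $\mathcal F$. Then $\mu(\mathcal F)\le L(\mathcal F)\le2\mu(\mathcal F)$.* The upper bound follows from $\Phi(\{e\})\le2c(e)$. For the lower bound, let $P_\theta$ be the partition into components of the edges of $\mathcal F$ with $c(e)\le\theta$. Integrate its constraint over $\theta\ge0$, using $\int r_{P_\theta}(T)\,d\theta\le c(T)\le\Phi(T)$.

Put $\sigma:=\delta^2$ and $t:=\lceil(2/\delta)\ln(1/\delta)\rceil$.

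---

**Algorithm 1** PERTURB_AND_CONTRACT $(G,R,w)$

1. find a feasible $x^0$ on the stars of $H$ with $cost\cdot x^0\le(1+\delta)\,opt$, by Lemma 4(a);
2. cut each star in the support of $x^0$ into pieces of 25 edges and at most one smaller piece;
   $\mathcal F\leftarrow$ all nonempty subsets of the pieces; $B\leftarrow\max\{1,\sum_{T\in\mathcal F}\ell_T/\mu\}$;
3. **repeat** $t$ times, or until a single node is left:
4. &emsp; draw independent uniform $\xi_T\in[0,1]$ for $T\in\mathcal F$; $\Phi'(T)\leftarrow\Phi(T)+\sigma\xi_T\ell_T$;
5. &emsp; find a feasible $x\le1$ on $\mathcal F$ minimizing $\Phi'\cdot x$ within a factor $1+\sigma^3/B$, by Lemma 4(b);
6. &emsp; put each $T\in\mathcal F$ in $A$ independently with probability $\delta x_T$; buy $A$; $\mathcal F\leftarrow\mathcal F/A$;
7. buy single-edge members of $\mathcal F$ forming a spanning tree of minimum $c$-weight;
8. **return** a Steiner tree inside the subgraph of $G$ given by the stars bought.

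---

The analysis rests on Lemmas 2, 3 and 4. They are stated after the proof of the theorem, and each has its own section.

**Theorem 1** *On a quasi-bipartite instance, the expected weight of the tree returned by Algorithm 1 is at most $1.1665$ times the optimum.*

*Proof:* Let $L_i$ be the value of $L(\mathcal F)$ after $i$ rounds. It is $0$ once a single node is left. The pieces of a star $T$ share its centre, so their values of $r_P$ add up to at least $r_P(T)$. Their potentials add up to at most $\alpha\,cost(T)$, since $D_{25}\le25\alpha$ and $D_k\le\alpha(k+1)$. Hence $L_0\le\alpha(1+\delta)\,opt$, and by (F2) every $L_i$ is at most $2\,opt$. Also $\sum_{T\in\mathcal F}\ell_T\le B\,opt$ at all times.

Condition on the first $i$ rounds. Since $\ell_T\le\Phi(T)/2$, the next vector $x$ satisfies
$$\Phi\cdot x\le(1+\sigma^3)(1+\sigma/2)L_i\le(1+\delta^2)L_i .$$
Lemmas 2 and 3 then give
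$$\mathbb E\,L_{i+1}+\delta\,\mathbb E[cost\cdot x]\le(1+2\delta^2)L_i+4\delta^3opt\le L_i+5\delta^2opt.\tag{3}$$
The second term on the left is the expected cost of the stars bought in this round.

By (1), $cost\cdot x\ge L_i/2$. So (3) implies $\mathbb E\,L_{i+1}\le(1-\delta/2)\,\mathbb E\,L_i+5\delta^2opt$, whence $\mathbb E\,L_t\le12\delta\,opt$. Step 7 costs at most $2\mu(\mathcal F)\le2L_t$. Summing (3) over the rounds, the expected total cost is at most
$$L_0+5t\delta^2opt+\mathbb E\,L_t\le\bigl(\alpha(1+\delta)+5t\delta^2+12\delta\bigr)opt .$$
Here $5t\delta^2<2\cdot10^{-5}$. Including the factor $1+\delta$ lost in making the weights positive, the ratio is below $1.1665$. $\square$

**Lemma 2** *Let $x\le1$ be a rational feasible vector on a list $\mathcal F$, and let $A$ be drawn as in step 6. Then*
$$\mathbb E\,L(\mathcal F/A)\le(1+\delta^2/2)\,\Phi\cdot x-\delta\,cost\cdot x-\delta\,q(x).$$

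**Lemma 3** *Let $\mathcal F$ be a list with $L(\mathcal F)\le2\,opt$ and $\sum_{T\in\mathcal F}\ell_T\le B\,opt$, where $B\ge1$. Draw $\Phi'$ as in step 4. However $x$ is then chosen among the feasible vectors that minimize $\Phi'\cdot x$ within a factor $1+\sigma^3/B$, we have $\mathbb E\,q(x)\ge-4\sigma\,opt$.*

**Lemma 4** *(a) Step 1 can be done deterministically in time $O(m\log^2n)$. The nonzero entries of $x^0$ are $\Omega(1/\log n)$, and the stars in its support have total size $O(n\log n)$.*

*(b) Let $\mathcal F$ be a list with $O(n\log n)$ members, let $\Phi\le\varphi\le2\Phi$, and let $1/\tau=O(\log n)$. A rational feasible $x\le1$ minimizing $\varphi\cdot x$ within a factor $1+\tau$ can be found in time $O(n\log^6n)$.*

## 3 A proof of Lemma 2

Lemmas 6 and 7 below are versions of Proposition 3.3 and Claim 3.5 of [6]. We prove them in the form that we need.

Fix a node set $W$, a positive integer $N$, and a finite collection of *copies*. Each copy $C$ has a centre in $W$ and its own edges, which join the centre to nodes of $W$. Loops and parallel edges are allowed here. Let $\mathcal E$ be the set of all these edges. For $F\subseteq\mathcal E$, let $V_C(F)$ consist of the centre of $C$ and the endnodes of the edges of $C\cap F$. Define
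$$val_F(P):=N(|P|-1)-\sum_Cr_P(V_C(F)),\qquad def(F):=\max_Pval_F(P).$$
Then $def(F)\ge0$ and $def(\emptyset)=N(|W|-1)$. Adding an edge to $F$ lowers $def(F)$ by $0$ or $1$.

**Lemma 5** *Let $U$ be a block of a partition $P$ maximizing $val_F$, and let $F'\supseteq F$. In any partition, merging all blocks that meet $U$ does not decrease $val_{F'}$.*

*Proof:* Suppose that these blocks cut $U$ into $j$ parts, of which $V_C(F)$ meets $j_C$. Splitting $U$ into these parts cannot improve $P$. Thus $\sum_C(j_C-1)^+\ge N(j-1)$. The merger changes $val_{F'}$ by at least $\sum_C(j_C-1)^+-N(j-1)$. $\square$

**Lemma 6** *Assume $def(\mathcal E)=0$, and let $\bar c$ be positive weights on $\mathcal E$. Put $\mathcal E_\theta:=\{e:\bar c(e)\le\theta\}$. There is a set $F^*\subseteq\mathcal E$ with*
$$def(F^*)=0,\qquad|F^*|=N(|W|-1),\qquad\bar c(F^*)=\int_0^\infty def(\mathcal E_\theta)\,d\theta ,$$
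*such that no $C\cap F^*$ contains a loop or parallel edges.*

*Proof:* We first show that $def(F+e)=def(F)$ implies $def(F'+e)=def(F')$ for all $F'\supseteq F$. Let $e$ join the centre of $C$ to $u$, and let $P$ maximize $val_{F+e}$. Then $P$ also maximizes $val_F$, with the same value. So the block $U$ containing $u$ meets $V_C(F)$. By Lemma 5, some maximizer of $val_{F'}$ has $U$ inside one block. Adding $e$ to $F'$ does not change its value, which proves the implication.

Now scan the edges in order of weight, and keep an edge exactly when it lowers the value of $def$ on the edges kept so far. Let $F^*$ be the set kept. By the implication above, $def(F^*\cap\mathcal E_\theta)=def(\mathcal E_\theta)$ for every $\theta$. Thus $def(F^*)=0$. Each edge kept lowers $def$ by one, so $|F^*|=def(\emptyset)$ and $|F^*\setminus\mathcal E_\theta|=def(\mathcal E_\theta)$. Integration gives $\bar c(F^*)$. Finally, an edge of $C$ is kept only if it brings a new node to $C$. $\square$

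**Lemma 7** *Let $h\ge0$ be defined on the nonempty subsets of a finite set $Y$. Assume that $h$ vanishes on singletons, and that $h(U)+h(U')\ge h(U\cap U')+h(U\cup U')$ whenever $U\cap U'\ne\emptyset$. Let nonempty sets $U_i\subseteq Y$ and numbers $x_i\ge0$ satisfy $\sum_ix_ir_P(U_i)\ge|P|-1$ for all partitions $P$ of $Y$. Then $\sum_ix_ih(U_i)\ge h(Y)$.*

*Proof:* We use induction on $|Y|$, the case $|Y|=1$ being trivial. Let $\lambda$ be the minimum of $h(U)/(|U|-1)$ over $|U|\ge2$, attained at $U_0$. The function $h'(U):=h(U)-\lambda(|U|-1)$ satisfies the same assumptions as $h$, and $h'(U_0)=0$. Hence $h'(U\cup U_0)\le h'(U)$ whenever $U$ meets $U_0$.

Shrink $U_0$ to one element, and evaluate $h'$ on preimages. Induction gives $\sum_ix_ih'(U_i)\ge h'(Y)$. Add $\lambda$ times the inequality $\sum_ix_i(|U_i|-1)\ge|Y|-1$, which comes from the partition into singletons. $\square$

Let $def_S$ denote the function $def$ after the nodes of a set $S\subseteq W$ have been identified.

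**Lemma 8** *Let nonempty sets $S_i\subseteq W$ and numbers $x_i\ge0$ satisfy $\sum_ix_ir_P(S_i)\ge|P|-1$ for all $P$. Then $\sum_ix_i\bigl(def(F)-def_{S_i}(F)\bigr)\ge def(F)$ for every $F\subseteq\mathcal E$.*

*Proof:* Let $P$ maximize $val_F$, and let $Y$ be its set of blocks. For nonempty $U\subseteq Y$, put
$$h(U):=N(|U|-1)-\sum_C\bigl(j_C(U)-1\bigr)^+,$$
where $j_C(U)$ counts the blocks in $U$ that meet $V_C(F)$. Merging the blocks in $U$ lowers $val_F$ by $h(U)$. So $h\ge0$ and $h(Y)=def(F)$. By convexity of $(j-1)^+$, the function $h$ satisfies the assumptions of Lemma 7.

Now $def_{S_i}(F)$ is the maximum of $val_F$ over the partitions having $S_i$ inside one block. By Lemma 5, it is attained by a coarsening of $P$. Let $U_i\subseteq Y$ be the set of blocks merged into the block containing $S_i$. Then $def(F)-def_{S_i}(F)\ge h(U_i)$. The sets $U_i$ inherit the partition inequalities from the $S_i$, so Lemma 7 applies. $\square$

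*Proof of Lemma 2:* Choose $N$ so that $Nx$ is integral, and take $Nx_T$ copies of each $T$. Feasibility means $def(\mathcal E)=0$. For a star $T$ with $k$ edges, put $\gamma_T:=(D_k-kd_k)\ell_T\ge0$. Give an edge $e$ in a copy of $T$ the weight
$$\bar c(e):=1.1\,(c(e)-\ell_T)+d_k\ell_T .$$
Then $\Phi(T)=\bar c(T)+\gamma_T$. Since the $d_j$ decrease, every nonempty $T'\subseteq T$ has
$$\Phi(T')\le\bar c(T')+\gamma_T.\tag{4}$$

Let each $T$ arrive after an independent exponential time of rate $x_T$, and be contracted on arrival. It arrives by time $\delta$ with probability $1-e^{-\delta x_T}\le\delta x_T$. By (F2), it suffices to prove the bound when $A$ is the set of stars that arrive by time $\delta$.

Write $def^u$ for $def$ in the contracted graph at time $u$. The images of the sets $V(T)$ satisfy the partition inequalities in every contraction. So Lemma 8 gives $\frac{d}{du}\mathbb E\,def^u(F)\le-\mathbb E\,def^u(F)$ for every fixed $F$. Therefore
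$$\mathbb E\,def^\delta(\mathcal E_\theta)\le e^{-\delta}def^0(\mathcal E_\theta)\le e^{-\delta}|\mathcal E\setminus\mathcal E_\theta| .$$
Apply Lemma 6 at time $\delta$. It yields $F^*$ with $\mathbb E\,\bar c(F^*)\le e^{-\delta}\bar c(\mathcal E)$.

Giving mass $1/N$ to each nonempty $C\cap F^*$ defines a feasible vector on $\mathcal F/A$. A copy of a star in $A$ consists of loops, and so contributes nothing. By (4), and by $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\mathbb E\,L(\mathcal F/A)\le\sum_Tx_T\bigl(e^{-\delta}\bar c(T)+e^{-\delta x_T}\gamma_T\bigr)\le(1+\delta^2/2)\,\Phi\cdot x-\delta\sum_T\bigl(x_T\bar c(T)+x_T^2\gamma_T\bigr).$$
For $|T|\ge2$, the last summand equals $x_T\,cost(T)+q_T(x_T)$. For $|T|=1$, it exceeds this quantity by $0.1\,\ell_T\,x_T(1-x_T)\ge0$. $\square$

## 4 A proof of Lemma 3

Let $W$ be the node set underlying $\mathcal F$. For nonempty $U\subseteq W$, put $a_U(T):=(|V(T)\cap U|-1)^+$. Note that $a_W(T)=|T|$ and $r_P(T)=|T|-\sum_{U\in P}a_U(T)$. Hence the face of the feasible polyhedron on which the constraint of the partition into singletons holds with equality is
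$$x\ge0,\qquad a_W\cdot x=|W|-1,\qquad a_U\cdot x\le|U|-1\quad(\emptyset\ne U\subseteq W).\tag{5}$$
For $x$ satisfying (5), call $U$ *tight* if $a_U\cdot x=|U|-1$. Let $M(x)$ be the matrix whose rows are the vectors $a_U$ of the tight sets, restricted to the support of $x$.

The next lemma is a weighted form of the sparsity theorem of [2].

**Lemma 9** *Let $\varphi$ be a cost function on $\mathcal F$, with $\varphi(\emptyset):=0$. Assume $\varphi(T)-\varphi(T-e)\ge\omega_T>0$ for all $e\in T\in\mathcal F$. Let $x$ minimize $\varphi\cdot x$ over the feasible vectors. Then $x$ satisfies (5), and $\sum_{T\in I}\omega_T\le\varphi\cdot x$ for every set $I$ of linearly independent columns of $M(x)$.*

*Proof:* An optimal vertex $z$ is rational. Take $Nz_T$ copies of each $T$, for a suitable $N$, and apply Lemma 6. Deleting edges strictly lowers $\varphi$, so $F^*=\mathcal E$. Thus $a_W\cdot z=|W|-1$. The optimal face is bounded, so $x$ satisfies (5) as well.

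By duality for (5), there are $\lambda\in\mathbb R$ and numbers $\lambda_U\ge0$, positive only on tight sets, such that
$$\lambda|T|-\sum_U\lambda_Ua_U(T)\le\varphi(T)\quad(T\in\mathcal F),\tag{6}$$
with equality on the support of $x$. For intersecting $U,U'$ we have $a_U+a_{U'}\le a_{U\cap U'}+a_{U\cup U'}$, and the right sides in (5) are modular. Standard uncrossing (see [9, Section 4.1] and [6, Section 3]) therefore gives two facts:

- the sets with $\lambda_U>0$ can be taken to form a laminar family;
- the rows of any maximal laminar family of tight sets span the row space of $M(x)$.

Let $\mathcal L$ be a maximal laminar family of tight sets containing those with $\lambda_U>0$. It contains $W$ and all singletons. For $U\in\mathcal L$ with $|U|\ge2$, put
$$b_U:=a_U-\sum_{U'\text{ child of }U}a_{U'},\qquad y_U:=\lambda-\sum_{U'\in\mathcal L,\ U'\supseteq U}\lambda_{U'} .$$
If $V(T)$ meets $j$ children of $U$, then $b_U(T)=(j-1)^+$. By tightness, $b_U\cdot x$ is the number of children minus one, so $b_U\cdot x\ge1$. The left side of (6) equals $\sum_Uy_Ub_U(T)$. Hence $\varphi\cdot x=\sum_Uy_U\,(b_U\cdot x)$.

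Suppose $x_T>0$ and $b_U(T)>0$. Then $U$ contains two nodes of $V(T)$. One of them is the non-central endnode of some $e\in T$. Deleting $e$ lowers $a_{U'}(T)$ by one for all $U'\supseteq U$, and raises no $a_{U'}(T)$. Subtracting (6) for $T-e$ from the equality for $T$ gives
$$\omega_T\le\varphi(T)-\varphi(T-e)\le y_U .$$
Every $U$ has such a $T$, so every $y_U$ is positive, and $\sum_Uy_U\le\varphi\cdot x$.

The rows $b_U$ span the row space of $M(x)$. So the columns in $I$ contain a nonsingular $|I|\times|I|$ submatrix of these rows. A nonzero term of its determinant assigns distinct sets $U$ to the stars $T\in I$, each with $b_U(T)>0$. Summing $\omega_T\le y_U$ over $I$ completes the proof. $\square$

*Proof of Lemma 3:* Put $\kappa:=\sigma^2/B\le\sigma/12$. Let $\hat x$ be the feasible vector minimizing the strictly convex function $\Phi'\cdot z+\kappa q(z)$. This vector serves only in the analysis. The function increases in each coordinate on $z\ge0$, so $\hat x\le1$ by (F1).

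*Step 1: reduction to $\hat x$.* Let $L'\le3\,opt$ be the minimum of $\Phi'\cdot z$ over the feasible vectors. By the choice of $\hat x$,
$$\kappa q(x)\ge\kappa q(\hat x)+\Phi'\cdot\hat x-\Phi'\cdot x\ge\kappa q(\hat x)-(\sigma^3/B)L' .$$
Hence $q(x)\ge q(\hat x)-3\sigma\,opt$. It remains to prove $\mathbb E\,q(\hat x)\ge-\sigma\,opt$.

*Step 2: $\hat x$ solves a nearby linear program.* By first-order optimality, $\hat x$ minimizes $\varphi\cdot z$ over the feasible vectors, where $\varphi$ is the gradient at $\hat x$. For $|T|=k$,
$$\varphi(T)=(1.1+\kappa/10)\,s(T)+(D_k+\zeta_T)\ell_T,\qquad\zeta_T=\sigma\xi_T+\kappa(2g_k\hat x_T-f_k)\in[-\sigma/2,\,3\sigma/2].$$
So $(1-\sigma)\Phi\le\varphi\le(1+\sigma)\Phi$, which implies $\Phi\cdot\hat x\le3\,opt$. Moreover, $\varphi(T)-\varphi(T-e)\ge(1-2\sigma)d_T\ell_T$ for $e\in T$. By Lemma 9, $\hat x$ satisfies (5), and every independent set $I$ of columns of $M(\hat x)$ has
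$$\sum_{T\in I}d_T\ell_T\le\frac{1+\sigma}{1-2\sigma}\,\Phi\cdot\hat x\le(1+4\sigma)\,\Phi\cdot\hat x.\tag{7}$$

*Step 3: $\hat x$ lies in a small face.* Up to a term independent of $z$, the function minimized by $\hat x$ is $\kappa\sum_Tg_T\ell_T(z_T-u_T)^2$. Here $u_T=u^0_T-\sigma\xi_T/(2\kappa g_T)$, and $u^0$ does not depend on $\xi$. Thus $\hat x$ is the projection of $u$ onto the feasible polyhedron, in the inner product with weights $g_T\ell_T$.

Projection onto a polyhedron is continuous and piecewise affine. Almost everywhere, its derivative is the orthogonal projection $\Pi$ onto the direction space of the smallest face containing the image. Here that space consists of the vectors that vanish outside the support of $\hat x$ and lie in the kernel of $M(\hat x)$. So, almost everywhere,
$$\frac{\partial\hat x_T}{\partial\xi_T}=-\frac{\sigma}{2\kappa g_T}\,\Pi_{TT}.$$
Integrate over $\xi_T\in[0,1]$, with the other coordinates fixed. Since $\hat x_T$ stays in $[0,1]$, we obtain
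$$\mathbb E\,\Pi_{TT}\le2\kappa g_T/\sigma\le5\sigma/B.\tag{8}$$

*Step 4: counting the support.* A diagonal change of coordinates makes $\Pi$ symmetric, and leaves its diagonal unchanged. Let $J$ be a set of columns of $M(\hat x)$. Then $\Pi$ fixes a space of dimension $|J|-\operatorname{rank}(J)$ of vectors supported on $J$. The principal submatrix of $\Pi$ on $J$ is positive semidefinite, so its trace is at least this dimension. That is,
$$\sum_{T\in J}(1-\Pi_{TT})\le\operatorname{rank}(J).$$
Apply this to $J_\theta:=\{T:\hat x_T>0,\ d_T\ell_T>\theta\}$, and integrate over $\theta\ge0$. The integral of $\operatorname{rank}(J_\theta)$ is the weight of the independent set chosen greedily for the weights $d_T\ell_T$. By (7), and since $d_T\le2$,
$$\sum_{T:\ \hat x_T>0}d_T\ell_T\le(1+4\sigma)\,\Phi\cdot\hat x+2\sum_T\Pi_{TT}\ell_T .$$
Summing (2) over the support of $\hat x$ now gives
$$20\,q(\hat x)\ge-4\sigma\,\Phi\cdot\hat x-2\sum_T\Pi_{TT}\ell_T .$$
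By Step 2, $\Phi\cdot\hat x\le\frac{1+\sigma}{1-\sigma}L(\mathcal F)\le2.5\,opt$. By (8), $\mathbb E\sum_T\Pi_{TT}\ell_T\le5\sigma\,opt$. Hence $\mathbb E\,q(\hat x)\ge-\sigma\,opt$. $\square$

## 5 Nested partitions and running time

Both parts of Lemma 4 use one procedure. It maintains nested partitions, much as the forest decomposition of Nagamochi and Ibaraki [13] does.

We are given stars on a node set $W$, with $2\le|W|\le n$. They have positive costs $\varphi$ and are divided into *groups*. Assume that some feasible $x^*$ has total mass at most $1$ on each group. Put $L^*:=\varphi\cdot x^*$, and assume that we know a number $\mu^*$ with $\mu^*\le L^*\le4\mu^*$. Fix $0<\epsilon\le1/20$, and put
$$\beta:=1-\epsilon,\qquad N:=\lceil\epsilon^{-2}\ln(n/\epsilon)\rceil .$$

Keep partitions $Q_0,Q_1,\dots,Q_N$ of $W$, each refining the one before. Always $Q_0=\{W\}$, and initially the others consist of singletons. To *raise* a star $T$, do the following simultaneously for $j=1,\dots,N$. For each block $U$ of the old $Q_{j-1}$, merge all blocks of $Q_j$ that meet $V(T)\cap U$.

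The partitions stay nested. In terms of the old partitions, $Q_j$ loses $r_{Q_j}(T)-r_{Q_{j-1}}(T)$ blocks, for a total of $r_{Q_N}(T)$.

**Lemma 10** *If raising $T_1,\dots,T_p$ in turn ends with $Q_N=\{W\}$, then giving mass $1/N$ to each $T_i$ defines a feasible vector.*

*Proof:* Given a partition $P$, raise the same sequence starting from $Q'_1=\dots=Q'_N=P$. Raising preserves the property that $Q_j$ refines $Q'_j$ for all $j$. So the second run also ends with trivial partitions, and it loses $N(|P|-1)$ blocks altogether. Its $i$-th step loses $r_{Q'_N}(T_i)\le r_P(T_i)$ blocks. $\square$

Define
$$\Psi:=\sum_{j=1}^N\beta^j(|Q_j|-1),\qquad\psi(T):=\sum_{j=1}^N\beta^jr_{Q_j}(T)\le\Psi .$$
Neither quantity ever increases, and feasibility gives $\sum_Tx^*_T\psi(T)\ge\Psi$. By summation by parts, raising $T$ lowers $\Psi$ by at least $\epsilon\psi(T)$. The initial value $\Psi_0$ is at most $n/\epsilon$, and $\Psi\ge\beta^N$ as long as $\Psi>0$. Note that
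$$\ln(\Psi_0/\beta^N)\le\epsilon N(\epsilon+1/\beta).\tag{9}$$

Start with $\theta:=\Psi_0/\mu^*$. A *pass* visits the groups in turn. In each group it finds a star of maximum *profit* $\psi(T)-\theta\varphi(T)$, and raises it if this profit is positive. If the profits of the stars raised in a pass add up to at most $\epsilon$ times the value of $\Psi$ at its end, then replace $\theta$ by $\beta\theta$. Stop as soon as $\Psi=0$, and output the vector $x$ of Lemma 10.

**Lemma 11** *The procedure makes $O(N/\epsilon)$ passes, and $\varphi\cdot x\le(1+5\epsilon)L^*$.*

*Proof:* We claim that always $\theta\ge\beta^2\Psi/L^*$. This is true initially, and only a change of $\theta$ could violate it. At the end of a pass, no star has a larger profit than the one collected in its group, counting $0$ if nothing was raised. So, just before $\theta$ changes,
$$\Psi-\theta L^*\le\sum_Tx^*_T\bigl(\psi(T)-\theta\varphi(T)\bigr)\le\epsilon\Psi .$$
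Thus $\theta\ge\beta\Psi/L^*$ at that moment, and the claim follows.

Consequently, a star being raised has $\psi(T)\ge\beta^2\Psi\varphi(T)/L^*$. Each raise but the last therefore lowers $\ln\Psi$ by at least $\epsilon\beta^2\varphi(T)/L^*$. The last one has $\varphi(T)\le L^*/\beta^2$. By (9),
$$\varphi\cdot x\le\beta^{-2}(\epsilon+1/\beta+1/N)L^*\le(1+5\epsilon)L^* .$$

While the procedure runs, $\theta$ stays between $\beta^{N+2}/L^*$ and $4\Psi_0/L^*$. By (9), it changes $O(N)$ times. Every other complete pass divides $\Psi$ by at least $1+\epsilon^2$, and so there are $O(N/\epsilon)$ of those. $\square$

*Proof of Lemma 4:* For each node and each $j$, store the name of its block in $Q_j$. In a merger, rename the smaller block. All mergers together take time $O(nN\log n)$.

(a) Take all stars of $H$, grouped by colour, with $\varphi=cost$, $\mu^*=\mu$ and $\epsilon=\delta/5$. Then $N=O(\log n)$. The stars obtained from an optimal tree in Section 2 provide $x^*$, with $L^*=opt$.

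To find the best star of colour $v$, form the rooted tree of those blocks of $Q_0,\dots,Q_N$ that contain the non-central endnode of an edge of this colour. Attach each such edge $e$ as a leaf of weight $-\theta c(e)$ to the block of $Q_N$ containing that endnode. A block of $Q_j$ has weight $0$ if it contains $\pi(v)$, and $\beta^j$ otherwise. Then $\psi(T)-\theta c(T)$ is the weight of the union of the paths from the leaves in $T$ to the root.

This weight is maximized over nonempty $T$ from the leaves up. At each block, take all children of positive value, or the best child if there is none. Finding and raising the best star thus takes time $O(N\deg v)$, apart from the mergers. A pass takes time $O(m\log n)$, and there are $O(\log n)$ passes.

Since $c>0$, a star of maximum and positive profit has its nodes in distinct blocks of $Q_N$. Raising it therefore removes $|T|$ blocks. So the stars raised have total size at most $nN$. The nonzero entries of the output are at least $1/N$.

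(b) Let each member of $\mathcal F$ form its own group, and take $\epsilon=\min\{\tau/5,1/20\}$. By (F1), an optimal vector can serve as $x^*$. By (F3), we can take $\mu^*=\mu(\mathcal F)$. Now $N=O(\log^3n)$, and there are $O(\log^4n)$ passes.

A star has at most 26 nodes. For each pair of them, binary search finds the largest $j$ such that the pair lies in one block of $Q_j$. These indices determine $\psi(T)$, through precomputed sums of the $\beta^j$. Raising $T$ amounts to merging, for each pair with $j<N$, its two blocks in $Q_{j+1}$. So a pass takes time $O(|\mathcal F|\log N)$, and the total is $O(n\log^6n)$. Finally, lower the entries above $1$ by (F1). $\square$

By Lemma 4(a), the list built in step 2 has $O(n\log n)$ members, and $\sum_{T\in\mathcal F}\ell_T=O(\log n)\cdot cost\cdot x^0$. Hence $B=O(\log n)$, and Lemma 4(b) applies to step 5. The number $t$ of rounds is a constant. The remaining work consists of contractions and minimum spanning tree computations, and fits in the same bounds.

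By Theorem 1 and Markov's inequality, the excess over the optimum is larger than $\frac16$ of the optimum with probability at most $6\cdot0.1665=0.999$. Steps 1 and 2 are deterministic, so only the later steps need repeating to reduce this probability. We have proved the following.

**Theorem 12** *There is a randomized algorithm for the Steiner tree problem on quasi-bipartite graphs with non-negative weights that performs $O(m\log^2n+n\log^6n)$ operations and returns a tree of expected weight at most $1.1665$ times the optimum. For $0<p\le\frac12$, a tree within $\frac76$ of the optimum is obtained with probability at least $1-p$ in $O(m\log^2n+n\log^6n\,\log(1/p))$ operations.*
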